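\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{con}{Contribution}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\pen}{pen}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tw}{\theta_{\rm weak}}
\newcommand{\tms}{\theta_{\rm ms}}
\newcommand{\trow}{\theta_{\rm row}}
\newcommand{\tcol}{\theta_{\rm col}}
\newcommand{\Pms}{\Phi_{\rm mscan}}
\newcommand{\Pq}{\Phi_{\rm quad}}

\begin{document}

\title{The Exact Threshold of the Multiscale Scan\\ for Adaptive Submatrix Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the localization of an elevated submatrix of unknown size in Gaussian noise. Liu and Arias-Castro proved that their multiscale scan succeeds within a constant factor of the minimax signal strength, and conjectured that the factor is one. We find the exact recovery threshold of this estimator for all sparse submatrices of growing dimensions. Above the weak recovery threshold we also find its success probability up to a vanishing error. The constant in their theorem drops to $\sqrt6$, which is best possible, and the conjecture is false: the worst-case loss is exactly $5/4$. No other additive size penalty reduces this loss, and for weak recovery there is no loss. Finally, penalizing the squared scan gives a parameter-free estimator that attains the minimax threshold and, above the weak recovery threshold, the best asymptotic success probability achievable with unknown size.
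\end{abstract}

\section{Introduction}

In biclustering one looks for a set of rows and a set of columns of a data matrix whose common entries stand out from the rest. A standard example is a group of genes that are overexpressed in a group of samples \citep{shabalin}. The sizes of these groups are rarely known, so a procedure has to compare candidates of different dimensions. This paper determines how much signal that comparison costs.

\subsection{Submatrix localization}

We observe an $M\times N$ matrix with entries
\begin{equation}\label{model}
X_{ij}=\theta\,1_{\{(i,j)\in S^*\}}+\eps_{ij},\qquad S^*=I^*\times J^*,\quad |I^*|=m,\quad |J^*|=n,
\end{equation}
where $\theta>0$ and the $\eps_{ij}$ are IID standard normal. All limits are taken along sequences of parameters with
\begin{equation}\label{regime}
m,n\to\infty,\qquad m/M\to0,\qquad n/N\to0,
\end{equation}
and `with high probability' (w.h.p.) means with probability tending to one. The benchmark is the case where $(m,n)$ is known. Let
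\begin{multline*}
\theta_0=\max\bigg\{\frac{\sqrt{2\log m}+\sqrt{2\log(M-m)}}{\sqrt n},\ \frac{\sqrt{2\log n}+\sqrt{2\log(N-n)}}{\sqrt m},\\
\frac{\sqrt{2m\log(M/m)+2n\log(N/n)}}{\sqrt{mn}}\bigg\}.
\end{multline*}

\begin{thm}[\citealp{bis}]\label{thm:bis}
If $\liminf\theta/\theta_0>1$, the $m\times n$ submatrix with the largest sum is $S^*$ w.h.p. If $\limsup\theta/\theta_0<1$, no estimator equals $S^*$ w.h.p.\ uniformly in the position of $S^*$.
\end{thm}

For unknown $(m,n)$, \citet{la} introduced the multiscale scan estimator $\Pms$, recalled in Section~\ref{sec:def}. It is built on the penalty
\[
\lambda_{a,b}=\sqrt{2\log\Big[MN\tbinom Ma\tbinom Nb\Big]}.
\]
Write $\lambda=\lambda_{m,n}$ and
\[
\theta_1=\max\bigg\{\sqrt{\frac{\log(M-m)+\log m}{n}},\ \sqrt{\frac{\log(N-n)+\log n}{m}},\ \frac{\lambda}{\sqrt{mn}}\bigg\}.
\]

\begin{thm}[\citealp{la}, Theorem 2]\label{thm:la}
Suppose also that $\max(m,n)/\min(M,N)\to0$. If $\liminf\theta/\theta_1>C$, then $\Pms=S^*$ w.h.p. Here $C$ is an explicit constant, reported as $C\approx4.32$.
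\end{thm}

These authors conjectured that $\Pms$ in fact succeeds down to $\theta_0$. They also asked when it is weakly consistent, and whether it is minimax in that sense. We answer both questions.

\begin{con}[The multiscale scan]
We find the threshold $\tms$ above which $\Pms$ recovers $S^*$ w.h.p.\ and below which it fails w.h.p., together with a formula for its success probability. It follows that Theorem~\ref{thm:la} holds with $C=\sqrt6\approx2.45$ and with no smaller constant. The largest limiting value of $\tms/\theta_0$ is $5/4$, which disproves the conjecture. For weak recovery, $\Pms$ is minimax.
\end{con}

\begin{con}[Other penalties]
Every estimator that subtracts a function of the size from the normalized sum loses a factor of at least $5/4$ at some size. Subtracting a penalty from the \emph{square} of the normalized sum removes the loss. The resulting estimator remains optimal inside the critical window of the row and column thresholds.
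\end{con}

\subsection{More related work}

The rate for localization was found by \citet{kolar}, and the sharp threshold for weak recovery with known size by \citet{hwx18}. Adaptation to the size has been studied mostly for detection \citep{bi,lg,kc}. For exact localization, Theorem~\ref{thm:la} is the closest result we know of.

Additive corrections for scale go back to \citet{ds}, and penalties on the squared scale are standard in model selection \citep{bm}. For sparse vectors, \citet{bnst} identified the optimal cutoff for selecting coordinates and constructed adaptive selectors. The exponent in our Theorem~\ref{thm:quad} is the sum of two of their Hamming risks, and we use the same kind of Bernoulli prior for the lower bound.

Our proofs follow \citet{bis} in treating small and large overlaps separately, and in splitting a perturbation of $S^*$ into row, column and cross terms. The view of exact recovery as weak recovery followed by one test per index is that of \citet{hwx17}.

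\subsection{Content}

Section~\ref{sec:def} defines the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} lists what remains open. Complete proofs are in the appendix.

\section{The multiscale scan statistic}\label{sec:def}

For a nonempty submatrix $S=I\times J$ we always write $a=|I|$ and $b=|J|$. The estimator of \citet{la} is
\[
\Pms=\argmax_S F(S),\qquad F(S)=T(S)-\lambda_{a,b},\qquad T(S)=\frac1{\sqrt{ab}}\sum_{(i,j)\in S}X_{ij}.
\]
We measure closeness to the anomaly by the affinity $\rho(S)=|S\cap S^*|/\sqrt{|S||S^*|}\in[0,1]$. Let $Q$ be the standard normal survival function, and put
\[
\mu=\theta\sqrt{mn},\qquad u=\theta\sqrt n,\qquad v=\theta\sqrt m,\qquad \ell_1=\log\frac{M-m}m,\qquad \ell_2=\log\frac{N-n}n .
\]
Thus $\mu$, $u$ and $v$ are the means of the normalized sums over $S^*$, over one of its rows, and over one of its columns.

\section{Theoretical properties}\label{sec:theory}

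Throughout we assume \eqref{model} and \eqref{regime}.

\subsection{Exact and weak recovery}

Define $\tms=\max\{\tw,\trow,\tcol\}$, where
\[
\tw=\frac{\lambda}{\sqrt{mn}},\qquad
\trow=\frac2{\sqrt n}\Big(\sqrt{2\log m}+\frac{\sqrt m\,\ell_1}{\lambda}\Big),\qquad
\tcol=\frac2{\sqrt m}\Big(\sqrt{2\log n}+\frac{\sqrt n\,\ell_2}{\lambda}\Big).
\]

\begin{thm}[Exact recovery]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] If $\liminf\theta/\tms>1$, then $\P(\Pms=S^*)\to1$. If $\limsup\theta/\tms<1$, then $\P(\Pms=S^*)\to0$.
\item[(ii)] If $\liminf\theta/\tw>1$, then $\P(\Pms=S^*)=e^{-\Lambda_{\rm ms}}+o(1)$, where
\[
\Lambda_{\rm ms}=m\,Q\Big(\frac{\theta\sqrt n}2-\frac{\sqrt m\,\ell_1}\lambda\Big)+n\,Q\Big(\frac{\theta\sqrt m}2-\frac{\sqrt n\,\ell_2}\lambda\Big).
\]
\end{enumerate}
\end{thm}

\begin{cor}[Optimal constants]\label{cor}
We have
\[
\tms\le\sqrt6\,\theta_1\qquad\text{and}\qquad(1-o(1))\,\theta_0\le\tms\le\big(\tfrac54+o(1)\big)\,\theta_0 .
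\]
Each of the constants $\sqrt6$ and $5/4$ is attained in the limit along a sequence with $M=N$.
\end{cor}

\begin{rem}\label{rem:table}
Let $M=N$ and $m=\lfloor N^p\rfloor$ with $0<p<1$. In units of $\sqrt{2\log(N)/n}$, the thresholds have the following limits.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $\tw$ & $\theta_0$ & $\tms$\\
\midrule
$n=\lfloor N^q\rfloor$, $0<q<p$ & $\sqrt{1-p}$ & $1+\sqrt p$ & $2\sqrt p+\sqrt{1-p}$\\
$n=m$, $p>1/9$ & $\sqrt{2(1-p)}$ & $1+\sqrt p$ & $2\sqrt p+\sqrt{(1-p)/2}$\\
$n=m$, $p\le1/9$ & $\sqrt{2(1-p)}$ & $\sqrt{2(1-p)}$ & $\sqrt{2(1-p)}$\\
\bottomrule
\end{tabular}
\end{center}
The multiscale scan is minimax in the last case and strictly suboptimal throughout the first two.
\end{rem}

\begin{thm}[Weak recovery]\label{thm:weak}
If $\liminf\theta/\tw>1$, then $\rho(\Pms)\to1$ in probability. If $\limsup\theta/\tw<1$, then $\rho(\Pms)\to0$ in probability.
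\end{thm}

\begin{rem}
The first conclusion is equivalent to $|\Pms\triangle S^*|/(mn)\to0$ in probability. Even with known size, weak recovery of both $I^*$ and $J^*$ requires $\liminf\theta/\tw\ge1$ \citep[Section 4.1]{hwx18}. So $\Pms$ is minimax for weak recovery.
\end{rem}

\begin{proof}[Proof strategy]
A Cauchy--Schwarz argument gives $F(S)\le(\mu-\lambda)\rho(S)+o(\lambda)$ for all $S$ at once, and Theorem~\ref{thm:weak} follows. Near $S^*$, the criterion is a sum of contributions of single rows and columns, with a remainder too small to matter even in the critical window. A row is kept when its normalized sum over $J^*$ exceeds
\[
\frac u2+\frac{\theta}{\tw}\cdot\frac{\ell_1}u .
\]
The Bayes cutoff is $u/2+\ell_1/u$. The multiscale scan therefore inflates the log prior odds by the factor $\theta/\tw$, and it errs by discarding rows or columns of the anomaly. The expected number of discards is $\Lambda_{\rm ms}$.
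\end{proof}

\subsection{An extension to arbitrary penalties}

The loss is not caused by the particular choice of $\lambda_{a,b}$. For a deterministic real function $\pen$, let
\[
\Phi_{\pen}=\argmax_S\{T(S)-\pen(a,b)\}.
\]

\begin{thm}[Lower bound for additive penalties]\label{thm:pen}
Fix $\delta\in(0,1)$ and let $K=\lceil16/\delta^2\rceil$. Suppose that \eqref{regime} holds with $m_0$ in place of $m$, and that
\[
\theta\le(1-\delta)\,\frac{2\sqrt{2\log m_0}+\sqrt{2\log(M/m_0)}}{\sqrt n}.
\]
For every penalty, even one depending on $(M,N,m_0,n,\theta)$, there is a sequence $m\in[m_0,Km_0]$ such that $\P(\Phi_{\pen}=S^*)\to0$ when $S^*$ has size $(m,n)$.
\end{thm}

\begin{rem}
In the first case of Remark~\ref{rem:table}, the fraction above is asymptotic to $\tms$ for all $m\in[m_0,Km_0]$. There, no additive penalty has a lower threshold than the multiscale scan uniformly over sizes of order $N^p$. Taking $p=9/25$ shows that $5/4$ is the smallest worst-case loss in this class of estimators.
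\end{rem}

\subsection{A quadratic multiscale scan}

We now square both terms of $F$ and add a correction of lower order. With $\psi_M(a)=a/\log(eM/a)$ and $z_+=\max(z,0)$, let
\[
\Pq=\argmax_S G(S),\qquad G(S)=T(S)_+^2-\lambda_{a,b}^2-2\psi_M(a)-2\psi_N(b),
\]
with ties broken arbitrarily. This estimator uses neither $\theta$ nor $(m,n)$. Define
\[
\Lambda_0(m,n)=mQ\Big(\frac u2-\frac{\ell_1}u\Big)+(M-m)Q\Big(\frac u2+\frac{\ell_1}u\Big)+nQ\Big(\frac v2-\frac{\ell_2}v\Big)+(N-n)Q\Big(\frac v2+\frac{\ell_2}v\Big).
\]
We write $\P_{S'}$ for the law of the data when the anomaly is $S'$ and the signal strength is $\theta$.

\begin{thm}[Optimal success probability]\label{thm:quad}
Suppose that $\liminf\theta/\tw>1$.
\begin{enumerate}
\item[(i)] We have $\P(\Pq=S^*)\ge e^{-\Lambda_0(m,n)}-o(1)$. In particular, $\Pq=S^*$ w.h.p.\ if $\liminf\theta/\theta_0>1$.
\item[(ii)] Let $\Phi$ be any estimator, possibly depending on $(\theta,m,n)$. There is a sequence of submatrices $S'$ of size $(m',n')$, with $|m'-m|\le m^{2/3}$ and $|n'-n|\le n^{2/3}$, such that
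\[
\P_{S'}(\Phi=S')\le e^{-\Lambda_0(m',n')}+o(1)\le\P_{S'}(\Pq=S')+o(1).
\]
\end{enumerate}
\end{thm}

\begin{rem}
An estimator that is told $\theta$ exactly, and the size up to the vanishing relative error in (ii), thus cannot uniformly improve on the success probability of $\Pq$ by any fixed amount. This includes the window where that probability stays away from $0$ and $1$.
\end{rem}

\section{Conclusion and discussion}\label{sec:disc}

The multiscale scan is minimax for weak recovery. For exact recovery it needs up to $5/4$ times the minimax signal, because it penalizes the normalized sum rather than its square. We leave three questions open.

\textbf{The window at $\tw$}: Our probability formulas assume $\liminf\theta/\tw>1$. When $\theta\sim\tw$, submatrices far from $S^*$ compete with it, and finer information on their maximum is needed.

\textbf{Exponential families}: We treat only Gaussian entries. It would be useful to have sharp constants in the extension of Theorem~\ref{thm:la} to exponential families given by \citet{la}.

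\textbf{Computation}: Like Theorem~\ref{thm:la}, our results concern exact maximizers. Hill climbing can be applied to $G$ as well as to $F$, but we prove no guarantee for it.

\appendix

\section{Proofs}

From $(M/m)^m\le\binom Mm\le(eM/m)^m$, the identity $\log M=\log m+\log(M/m)$ and \eqref{regime}, we get $\ell_1,\ell_2\to\infty$ and
\begin{equation}\label{basic}
\lambda^2\sim2m\log\frac Mm+2n\log\frac Nn,\qquad \lambda^2\ge2m\ell_1+2n\ell_2,\qquad m+n+\log(MN)=o(\lambda^2).
\end{equation}
For a set $A$ of entries let $Z(A)=|A|^{-1/2}\sum_A\eps_{ij}$, with $Z(\emptyset)=0$, and let $Z^*=Z(S^*)$. Then $T(S)=\mu\rho(S)+Z(S)$. In statements that hold w.h.p., the bounds implied by $O(\cdot)$ and $o(\cdot)$ are deterministic and uniform in $S$.

\subsection{Uniform bounds and proof of Theorem \ref{thm:weak}}

For $S=I\times J$ put
\[
s=|I\cap I^*|,\quad t=|J\cap J^*|,\quad r=\frac{st}{mn},\quad \pi=\frac{st}{ab},\quad V=Z(S\setminus S^*)_+ ,
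\]
so that $\rho(S)=\sqrt{\pi r}$.

\begin{lem}\label{lem:noise}
There is a sequence $\gamma\to0$ such that w.h.p., for all $S$,
\begin{enumerate}
\item[(a)] $Z(S)\le\lambda_{a,b}$;
\item[(b)] $|Z(S\cap S^*)|\le\gamma\lambda$;
\item[(c)] $V^2\le\lambda_{a,b}^2-r\lambda^2+2m\log_+(a/m)+2n\log_+(b/n)+\gamma\lambda^2$;
\item[(d)] $\pi V^2\le(1-\pi)\lambda^2+\gamma\lambda^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $Q(z)\le e^{-z^2/2}/z$, (a) fails with probability at most $\sum_{a,b}(MN\lambda_{a,b})^{-1}\to0$. A union bound over the at most $2^{m+n}$ submatrices of $S^*$ gives $|Z(S\cap S^*)|\le2\sqrt{m+n}$ for all $S$ w.h.p. This is (b), by \eqref{basic}.

Let $\nu$ be the number of submatrices with the same $(a,b,s,t)$ as $S$. There are at most $(MN)^2$ such quadruples, so with probability at least $1-1/(MN)$,
\begin{equation}\label{V}
V^2\le2\log\nu+6\log(MN)\qquad\text{for all }S.
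\end{equation}
The number of possible row sets is at most $2^m\binom{M-s}{a-s}$. We bound this binomial coefficient in two ways. First, it is at most $\binom Ma(a/M)^s$. As $rm\le s\le m$,
\[
\log\binom{M-s}{a-s}\le\log\binom Ma-rm\log\frac Mm+m\log_+\frac am .
\]
With the same bound for columns, \eqref{V} and \eqref{basic} give (c).

Second, $\binom Mk\le(eM/k)^k$ and $k\log(em/k)\le m$ show that
\[
\log\binom{M-s}{a-s}\le m+(a-s)\log\frac Mm .
\]
As $\pi\le s/a$, we have $\pi(a-s)\le s(1-s/a)\le m(1-\pi)$. With the same bounds for columns, \eqref{V} and \eqref{basic} give (d).
\end{proof}

We have $Z(S)=\sqrt\pi\,Z(S\cap S^*)+\sqrt{1-\pi}\,Z(S\setminus S^*)$. Let $\mu'\ge0$ and $U=\sqrt r\,\mu'+\gamma\lambda$. On the event of Lemma~\ref{lem:noise},
\begin{equation}\label{CS}
\big(\mu'\rho(S)+Z(S)\big)_+^2\le\big(\sqrt\pi\,U+\sqrt{1-\pi}\,V\big)^2=U^2+V^2-W^2,
\end{equation}
where $W=\sqrt{1-\pi}\,U-\sqrt\pi\,V$.

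\begin{proof}[Proof of Theorem \ref{thm:weak}]
Work on the event of Lemma~\ref{lem:noise}. We claim that $\lambda\rho(S)+Z(S)\le\lambda_{a,b}+o(\lambda)$ for all $S$. Let $L=\lambda^2/(m+n)\to\infty$. If $a>Lm$ or $b>Ln$, then $\rho(S)\le L^{-1/2}$ and the claim follows from (a). Otherwise take $\mu'=\lambda$ in \eqref{CS}. By (c),
\[
U^2+V^2\le\lambda_{a,b}^2+2(m+n)\log L+o(\lambda^2)=\lambda_{a,b}^2+o(\lambda^2),
\]
which proves the claim. Therefore
\begin{equation}\label{global}
F(S)\le(\mu-\lambda)\rho(S)+o(\lambda)\qquad\text{for all }S.
\end{equation}

Note that $\mu/\lambda=\theta/\tw$. Since $F(\Pms)\ge F(S^*)\ge\mu-\lambda-\gamma\lambda$, \eqref{global} gives $(\mu-\lambda)(1-\rho(\Pms))\le o(\lambda)$. This proves the first assertion. Comparing with a single entry gives $F(\Pms)\ge\eps_{11}-2\sqrt{\log(MN)}\ge-o(\lambda)$ w.h.p. Hence $(\lambda-\mu)\rho(\Pms)\le o(\lambda)$, which proves the second.
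\end{proof}

\subsection{Submatrices close to the anomaly}

In this subsection we assume $\liminf\mu/\lambda>1$. By \eqref{basic},
\begin{equation}\label{ubig}
\liminf\frac{u^2}{2\ell_1}>1,\qquad\liminf\frac{v^2}{2\ell_2}>1,
\end{equation}
and in particular $u,v\to\infty$.

Let $R_i=n^{-1/2}\sum_{j\in J^*}X_{ij}$ and $R_j'=m^{-1/2}\sum_{i\in I^*}X_{ij}$. Let $\sigma_i=-1$ for $i\in I^*$ and $\sigma_i=1$ otherwise, and define $\sigma_j'$ from $J^*$ in the same way. For a deterministic pair $w=(w_1,w_2)$, the \emph{margins} are
\[
g_i=\sigma_i\big(u/2+w_1-R_i\big),\qquad g_j'=\sigma_j'\big(v/2+w_2-R_j'\big).
\]
They are normal with variance one. The mean of $g_i$ is $u/2-w_1$ if $i\in I^*$, and $u/2+w_1$ otherwise. Let $\mathcal E(w)$ be the event that no margin is negative. The expected number of negative margins is
\[
\Lambda(w)=mQ(\tfrac u2-w_1)+(M-m)Q(\tfrac u2+w_1)+nQ(\tfrac v2-w_2)+(N-n)Q(\tfrac v2+w_2).
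\]
Call $w$ \emph{admissible} if, for some constant $c>0$, eventually
\[
(\ell_1-1)/u\le w_1\le(\tfrac12-c)u,\qquad(\ell_2-1)/v\le w_2\le(\tfrac12-c)v .
\]

\begin{lem}\label{lem:margin}
Let $w$ be admissible. Then $\P(\mathcal E(w))=e^{-\Lambda(w)}+o(1)$. If $\Lambda(w)=O(1)$, then moreover $\log M=O(u^2)$, and there is a constant $\eta>0$ such that w.h.p.
\begin{equation}\label{gap}
\min_i|g_i|\ge u\,m^{-1/8},\qquad\#\{i:|g_i|\le\eta u\}\le\sqrt m .
\end{equation}
The corresponding statements hold for columns.
\end{lem}

\begin{proof}
By passing to subsequences we may assume that $\Lambda(w)\to\infty$ or $\Lambda(w)=O(1)$. The row margins are independent of each other, and so are the column margins. Hence $\P(\mathcal E(w))\le e^{-\Lambda(w)/2}$, which settles the first case.

Suppose that $\Lambda(w)=O(1)$, and let $d=u/2-w_1\ge cu$. Both $mQ(d)$ and $(M-m)Q(u)$ are bounded, so $d^2\ge(2-o(1))\log m$ and $u^2\ge(2-o(1))\log M$. With $\phi$ the standard normal density, the densities of the row margins add up to
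\[
f(z)=m\,\phi(z-d)\big[1+\exp(\ell_1-uw_1+2w_1z)\big].
\]
Let $\eta=c^2/100$. For $|z|\le\eta u$, admissibility gives, eventually,
\[
uf(z)\le4mu\exp(-d^2/2+2\eta u^2)\le4m(d/c)\exp(-0.48\,d^2)\le m^{1/10}.
\]
So for $\zeta\le\eta$, the expected number of rows with $|g_i|\le\zeta u$ is at most $2\zeta m^{1/10}$. Markov's inequality with $\zeta=m^{-1/8}$ and with $\zeta=\eta$ proves \eqref{gap}.

The only dependence among the $M+N$ margins is between rows $i\in I^*$ and columns $j\in J^*$. For these,
\[
\operatorname{Cov}(g_i,g_j')=(mn)^{-1/2},\qquad\operatorname{Cov}(g_i,Z^*)=m^{-1/2},\qquad\operatorname{Cov}(g_j',Z^*)=n^{-1/2}.
\]
Let $Z'$ be an independent standard normal variable, and add $(Z'-Z^*)/\sqrt n$ to $g_j'$ for each $j\in J^*$. By the covariances above, this makes all margins independent and preserves their individual laws. By the column version of \eqref{gap}, w.h.p.\ it changes no sign. The probabilities that the individual margins are negative tend to zero uniformly and sum to $\Lambda(w)$. Hence $\P(\mathcal E(w))=e^{-\Lambda(w)}+o(1)$.
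\end{proof}

For $S=I\times J$ put
\[
D=I\triangle I^*,\qquad D'=J\triangle J^*,\qquad x=|D|/m,\qquad y=|D'|/n,\qquad\Delta=x^{3/2}+y^{3/2}.
\]
Then $a-m=\sum_D\sigma_i$ and $b-n=\sum_{D'}\sigma_j'$. Since $\rho(S)^2=\frac sm\frac sa\frac tn\frac tb$ and each factor is at most one, $\rho(S)\to1$ implies $x,y\to0$.

\begin{lem}\label{lem:exp}
Suppose that $\log M=O(u^2)$ and $\log N=O(v^2)$. W.h.p., for all $S$ with $x,y\le1/2$,
\begin{align}
T(S)-T(S^*)&=\frac1{\sqrt m}\sum_{i\in D}\sigma_i\Big(R_i-\frac u2\Big)+\frac1{\sqrt n}\sum_{j\in D'}\sigma_j'\Big(R_j'-\frac v2\Big)+O(\mu\Delta),\label{Texp}\\
\tfrac12(\lambda_{a,b}^2-\lambda^2)&=(a-m)\ell_1+(b-n)\ell_2+O(mx^2+ny^2).\label{Lexp}
\end{align}
Moreover, $T(S)-T(S^*)=O(\mu(x+y))$ and $|Z^*|(x+y)\le\mu\Delta$.
\end{lem}

\begin{proof}
W.h.p.\ we have $\max_i|R_i|=O(u)$, $\max_j|R_j'|=O(v)$ and $|Z^*|\le\min(u,v)$. If $D\neq\emptyset$ then $u=\mu/\sqrt m\le\mu\sqrt x$, and likewise for columns. So $|Z^*|(x+y)\le\mu\Delta$.

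Expanding $1_I=1_{I^*}+\sigma1_D$ and $1_J=1_{J^*}+\sigma'1_{D'}$ gives
\begin{equation}\label{split}
\sqrt{\frac{ab}{mn}}\,T(S)=T(S^*)+\frac1{\sqrt m}\sum_D\sigma_iR_i+\frac1{\sqrt n}\sum_{D'}\sigma_j'R_j'+\frac1{\sqrt{mn}}\sum_{D\times D'}\sigma_i\sigma_j'X_{ij}.
\end{equation}
The second and third terms are $O(\mu x)$ and $O(\mu y)$. The mean of the last term lies in $[0,\mu xy]$. For its noise, write $k=|D|$ and $k'=|D'|$. The bound
\[
\Big|\sum_{D\times D'}\sigma_i\sigma_j'\eps_{ij}\Big|\le2\sqrt{kk'(k\log M+k'\log N)}
\]
holds for all $(D,D')$, except with probability at most $2\sum_{k,k'\ge1}M^{-k}N^{-k'}\to0$. As $k\log M+k'\log N=O(\mu^2(x+y))$, the last term of \eqref{split} is $O(\mu\Delta)$. Now multiply \eqref{split} by
\[
\sqrt{\frac{mn}{ab}}=1-\frac{a-m}{2m}-\frac{b-n}{2n}+O\big((x+y)^2\big),
\]
and use $T(S^*)=\mu+Z^*$. This gives \eqref{Texp}, whose right side is $O(\mu(x+y))$.

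Finally, $\log\binom Ma-\log\binom Mm$ telescopes into $|a-m|\le mx$ increments of the form $\pm\log\frac{M-h+1}h$, and each of these logarithms is $\ell_1+O(x)$. With the same expansion for columns, this gives \eqref{Lexp}.
\end{proof}

\begin{lem}\label{lem:red}
Let $w$ be admissible with $\Lambda(w)=O(1)$. Let $\hat S$ maximize a criterion $H$. Suppose that $\rho(\hat S)\to1$ in probability, and that w.h.p., for all $S$ with $x,y\le1/2$,
\begin{equation}\label{Hexp}
H(S)-H(S^*)=-\frac1{\sqrt m}\sum_{i\in D}g_i-\frac1{\sqrt n}\sum_{j\in D'}g_j'+O(\mu\Delta).
\end{equation}
Then $\P(\hat S=S^*)=e^{-\Lambda(w)}+o(1)$.
\end{lem}

\begin{proof}
Work on the event where \eqref{Hexp}, \eqref{gap} and its column version hold. If some $g_i<0$, then taking $D=\{i\}$ and $D'=\emptyset$ increases $H$ by at least $\mu m^{-9/8}-O(\mu m^{-3/2})>0$. The same holds for columns. So $\hat S\neq S^*$ outside $\mathcal E(w)$.

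Now suppose that $\mathcal E(w)$ holds. If $|D|\le2\sqrt m$, then $m^{-1/8}\ge(x/2)^{1/4}$, and so
\[
m^{-1/2}\sum_Dg_i\ge\mu x\,m^{-1/8}\ge2^{-1/4}\mu x^{5/4}.
\]
If $|D|>2\sqrt m$, at least half of the margins in $D$ exceed $\eta u$, and the left side is at least $\eta\mu x/2$. Arguing in the same way for columns, we find a constant $c'>0$ such that
\[
H(S)-H(S^*)\le-c'\mu\big(x^{5/4}+y^{5/4}\big)+O\big(\mu(x^{3/2}+y^{3/2})\big).
\]
This is negative whenever $0<\max(x,y)\le c''$, for a small constant $c''>0$. Since $\hat S$ satisfies $\max(x,y)\le c''$ w.h.p., the events $\{\hat S=S^*\}$ and $\mathcal E(w)$ differ by probability $o(1)$. Lemma~\ref{lem:margin} completes the proof.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}

For fixed noise, $F(S^*)-F(S)$ is affine in $\mu$ with slope $1-\rho(S)\ge0$. Hence $\P(\Pms=S^*)$ is nondecreasing in $\theta$.

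\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Take $w=(\sqrt m\,\ell_1/\lambda,\ \sqrt n\,\ell_2/\lambda)$. Then $uw_1=(\mu/\lambda)\ell_1$, and $w_1/u\le\lambda/(2\mu)$ by \eqref{basic}. The same holds for columns, so $w$ is admissible. Because $Q(z)e^{z^2/2}$ is decreasing,
\[
(M-m)Q(\tfrac u2+w_1)\le mQ(\tfrac u2-w_1)\,e^{-(\mu/\lambda-1)\ell_1},
\]
and similarly for columns. Thus $\Lambda(w)\sim\Lambda_{\rm ms}$.

Suppose first that $\Lambda_{\rm ms}=O(1)$. By Lemma~\ref{lem:margin}, Lemma~\ref{lem:exp} applies. From \eqref{Lexp} and \eqref{basic} we get $|\lambda_{a,b}-\lambda|\le|\lambda_{a,b}^2-\lambda^2|/\lambda=O(\lambda(x+y))$. Therefore
\[
\lambda_{a,b}-\lambda=\frac{\lambda_{a,b}^2-\lambda^2}{2\lambda}-\frac{(\lambda_{a,b}-\lambda)^2}{2\lambda}
=\frac{(a-m)w_1}{\sqrt m}+\frac{(b-n)w_2}{\sqrt n}+O\big(\lambda(x+y)^2\big).
\]
Subtracting this from \eqref{Texp} gives \eqref{Hexp} for $H=F$. Theorem~\ref{thm:weak} and Lemma~\ref{lem:red} now give the result.

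Suppose next that $\Lambda_{\rm ms}\to\infty$, and fix $L>0$. As a function of $\theta$, $\Lambda_{\rm ms}$ decreases continuously to zero, so we can raise $\theta$ until $\Lambda_{\rm ms}=L$. By monotonicity and the first case, $\limsup\P(\Pms=S^*)\le e^{-L}$. As $L$ is arbitrary, the probability tends to zero. The general case follows by passing to subsequences.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
If $\liminf\theta/\tms>1$, then (ii) applies, and eventually
\[
\Lambda_{\rm ms}\le mQ(\sqrt{2\log m})+nQ(\sqrt{2\log n})\to0 .
\]

Conversely, let $\theta\le(1-\delta)\tms$ for a fixed $\delta>0$. Passing to a subsequence, assume that $\tms/\tw\to\kappa\in[1,\infty]$. If $\kappa=1$, Theorem~\ref{thm:weak} shows that $\Pms\neq S^*$ w.h.p. If $\kappa>1$, decrease $\delta$ so that $(1-\delta)\kappa>1$. By monotonicity we may take $\theta=(1-\delta)\tms$, and then (ii) applies. Along a further subsequence, and by symmetry, $\tms=\trow$. Hence $\Lambda_{\rm ms}\ge mQ\big((1-\delta)\sqrt{2\log m}\big)\to\infty$.
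\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $\alpha=\sqrt{2\log(M-m)}$, $\beta=\sqrt{2\log m}$ and $\omega=\sqrt n\,\tw$. Then $\alpha^2-\beta^2=2\ell_1\le\omega^2$, so
\[
\sqrt n\,\trow=2\beta+\frac{\alpha^2-\beta^2}{\omega}\le2\beta+\sqrt{\alpha^2-\beta^2}.
\]
The Cauchy--Schwarz inequality gives
\[
2\beta+\sqrt{\alpha^2-\beta^2}\le\sqrt{3(\alpha^2+\beta^2)},\qquad\tfrac34\beta+\sqrt{\alpha^2-\beta^2}\le\tfrac54\alpha .
\]
The first bound yields $\trow\le\sqrt6\,\theta_1$. The second yields $\sqrt n\,\trow\le\frac54(\alpha+\beta)$, so $\trow\le\frac54\theta_0$. If $\omega\le\alpha+\beta$, then $\sqrt n\,\trow\ge\alpha+\beta$. Hence $\max(\tw,\trow)\ge(\alpha+\beta)/\sqrt n$ in every case. The same bounds hold for columns. Finally, $\tw\le\theta_1$, and $\tw$ is asymptotic to the third term of $\theta_0$. This proves the inequalities.

For sharpness take $M=N$, $m=\lfloor N^p\rfloor$ and $n=\lfloor N^{1/4}\rfloor$ with $1/4<p<1$. Then $\lambda^2\sim2(1-p)m\log N$ and all column terms are negligible. In units of $\sqrt{2\log(N)/n}$,
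\[
\tms\to2\sqrt p+\sqrt{1-p},\qquad\theta_0\to1+\sqrt p,\qquad\theta_1\to\max\big\{\sqrt{(1+p)/2},\sqrt{1-p}\big\}.
\]
For $p=1/2$ we get $\tms/\theta_1\to\sqrt6$. For $p=9/25$ we get $\tms/\theta_0\to2/(8/5)=5/4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pen}}

We show that a penalty either grows so fast that it discards a true row, or so slowly that it prefers a larger block of noise. Put
\[
\beta=\sqrt{2\log m_0},\quad\chi=\sqrt{2\log(M/m_0)},\quad B=2\beta+\chi,\quad\tau=u/2-(1-\delta/4)\beta .
\]
Then $u\le(1-\delta)B$ and $|\tau|\le B/2$. Let $d_h=\pen(h,n)-\pen(h-1,n)$. Each term of the sequence of problems falls into one of the two cases below, and it suffices to treat the two subsequences separately.

\emph{Case 1: $\sqrt{m-1}\,d_m\ge\tau$ for some $m\in(m_0,Km_0]$.} Let $S^*$ have size $(m,n)$. Deleting row $i\in I^*$ leaves the normalized sum $(\sqrt m\,T(S^*)-R_i)/\sqrt{m-1}$, where $T(S^*)=u\sqrt m+Z^*$. If $\Phi_{\pen}=S^*$, no deletion increases the criterion, so for all $i\in I^*$,
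\[
R_i\ge(\sqrt m-\sqrt{m-1})\,T(S^*)+\sqrt{m-1}\,d_m\ge u-(1-\delta/4)\beta-|Z^*| .
\]
These $R_i-u$ are IID standard normal, and their minimum is $-(1+o_P(1))\beta$. So the event has vanishing probability.

\emph{Case 2: $\sqrt{h-1}\,d_h<\tau$ for all $h\in(m_0,Km_0]$.} Let $S^*$ have size $(m_0,n)$. The sum $\sum_{h=m_0}^{Km_0-1}h^{-1/2}$ lies between $2\sqrt{Km_0}-2\sqrt{m_0}$ and $2\sqrt{Km_0}$. Whatever the sign of $\tau$, it follows that
\[
\pen(Km_0,n)-\pen(m_0,n)\le2\tau\sqrt{Km_0}+B\sqrt{m_0}.
\]
The number of rows $i\notin I^*$ with $R_i\ge(1-\delta/4)\chi$ is binomial with mean
\[
m_0(M/m_0)^{1-(1-\delta/4)^2+o(1)}\gg m_0 .
\]
So w.h.p.\ there is a set $I$ of $Km_0$ such rows. The criterion at $I\times J^*$ exceeds its value at $S^*$ by at least
\begin{align*}
\sqrt{Km_0}\,\big[(1-\delta/4)\chi-2\tau\big]-(u+B)\sqrt{m_0}-Z^*
&\ge\sqrt{Km_0}\,B\Big(\frac{3\delta}4-\frac2{\sqrt K}\Big)-Z^*\\
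&\ge\frac\delta4\sqrt{Km_0}\,B-Z^*,
\end{align*}
which is positive w.h.p. \qed

\subsection{Proof of Theorem \ref{thm:quad}}

We use the following observation twice:
\begin{equation}\label{stable}
uw_1=\ell_1+o(1),\ \ vw_2=\ell_2+o(1)\quad\Longrightarrow\quad w\text{ is admissible and }\Lambda(w)\sim\Lambda_0(m,n).
\end{equation}
Admissibility follows from \eqref{ubig}. In the row terms of $\Lambda(w)$ and $\Lambda_0$, the arguments of $Q$ lie in $[0,u]$ and differ by $o(1/u)$. Since $|(\log Q)'(z)|\le1+z$ for $z\ge0$, the ratios of corresponding terms tend to one. The column terms are handled in the same way.

\begin{proof}[Proof of (i)]
We first show that $\rho(\Pq)\to1$. Let $L=\log(eM/m)$. For $a\ge m$ we have $\psi_M(a)\ge a/L$, and $\log z-z/L\le\log L$ for all $z>0$. Hence, for every $a$,
\[
m\log_+(a/m)-\psi_M(a)\le m\log L=o(\lambda^2),
\]
and likewise for columns. Apply \eqref{CS} with $\mu'=\mu$, together with Lemma~\ref{lem:noise}(b) and (c). W.h.p., for all $S$,
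\[
G(S)\le r(\mu^2-\lambda^2)-W^2+o(\mu^2),\qquad G(S^*)\ge\mu^2-\lambda^2-o(\mu^2).
\]
So the maximizer satisfies $r=1-o(1)$ and $W=o(\mu)$. By Lemma~\ref{lem:noise}(d),
\[
W\ge\sqrt{1-\pi}\,(\sqrt r\,\mu-\lambda)-o(\mu),
\]
which forces $\pi=1-o(1)$. Thus $\rho(\Pq)\to1$ in probability.

The bound in (i) is trivial when $\Lambda_0\to\infty$, so by passing to subsequences we may assume $\Lambda_0=O(1)$. Take
\[
w_1=\big(\ell_1+\psi_M'(m)\big)/u,\qquad w_2=\big(\ell_2+\psi_N'(n)\big)/v .
\]
As $\psi_M'(m)=L^{-1}+L^{-2}\to0$, and similarly $\psi_N'(n)\to0$, \eqref{stable} applies. Hence so do Lemmas~\ref{lem:margin} and~\ref{lem:exp}. The derivative of $z\mapsto z_+^2$ is Lipschitz, and $T(S^*)=\mu+Z^*>0$ w.h.p. So Lemma~\ref{lem:exp} gives, for $x,y\le1/2$,
\[
T(S)_+^2-T(S^*)_+^2=2\mu\big(T(S)-T(S^*)\big)+O(\mu^2\Delta).
\]
Also $0\le\psi_M''(z)\le3/z$ on $(0,M]$, so $\psi_M(a)-\psi_M(m)=(a-m)\psi_M'(m)+O(mx^2)$, and likewise for columns. Together with \eqref{Texp}, \eqref{Lexp} and $m+n=o(\mu^2)$, this gives \eqref{Hexp} for $H=G/(2\mu)$. By Lemma~\ref{lem:red}, $\P(\Pq=S^*)=e^{-\Lambda_0}+o(1)$.

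Finally, suppose that $\liminf\theta/\theta_0>1$. Then eventually $u\ge\alpha+\beta$, where $\alpha=\sqrt{2\log(M-m)}$ and $\beta=\sqrt{2\log m}$. The functions $u/2-\ell_1/u$ and $u/2+\ell_1/u$ equal $\beta$ and $\alpha$ at $u=\alpha+\beta$, and both increase beyond that point. So the row terms of $\Lambda_0$ total at most $mQ(\beta)+(M-m)Q(\alpha)\to0$. The same holds for the column terms.
\end{proof}

\begin{proof}[Proof of (ii)]
Draw the anomaly $S'=I'\times J'$ by including each row with probability $m/M$ and each column with probability $n/N$, independently. Its size $(m',n')$ lies w.h.p.\ in the set $\mathcal K$ of sizes allowed in (ii). The average probability of identifying $(I',J')$ is maximized by the posterior mode $\Phi_{\rm B}$, which maximizes
\[
\theta\sum_{I\times J}X_{ij}-\tfrac12\theta^2|I||J|-|I|\ell_1-|J|\ell_2 .
\]

Fix $S'$ with size in $\mathcal K$, and let $u'=\theta\sqrt{n'}$ and $v'=\theta\sqrt{m'}$. Define the margins relative to $S'$, with $w=(\ell_1/u',\ell_2/v')$. Adding or removing row $i$ changes the last display by $-u'g_i$, and adding or removing column $j$ changes it by $-v'g_j'$. So $\Phi_{\rm B}=S'$ implies $\mathcal E(w)$.

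Along any sequence of sizes in $\mathcal K$, \eqref{regime} holds, $\tw$ changes by a factor $1+o(1)$, and $\ell_1,\ell_2$ change by $o(1)$. Applying \eqref{stable} and Lemma~\ref{lem:margin} at size $(m',n')$, we get
\[
\P_{S'}(\Phi_{\rm B}=S')\le e^{-\Lambda_0(m',n')}+o(1).
\]
This holds along every such sequence, hence uniformly over $\mathcal K$. Averaging over the prior and using the optimality of $\Phi_{\rm B}$ gives
\[
\mathbb E\Big[\P_{S'}(\Phi=S')-e^{-\Lambda_0(m',n')}\ \Big|\ (m',n')\in\mathcal K\Big]\le o(1).
\]
Some $S'$ with size in $\mathcal K$ therefore satisfies the first inequality in (ii). The second is (i) at size $(m',n')$.
\end{proof}

\end{document}
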